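# Conditioning Breaks the Darmois–Skitovich Theorem: Spurious Conditional Independent Components of Non-Gaussian Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis rests on the Darmois–Skitovich theorem: independent linear forms in non-Gaussian sources have no source in common. Conditional independent component analysis (CICA) requires only independence given latent variables. We ask whether the theorem survives when these variables are linear forms in the same sources. It does not, even for i.i.d. sources with analytic, strongly log-concave densities. With at least $2m+p-1$ sources, every Gaussian conditional independence of $m$ forms given $p$ forms becomes an exact non-Gaussian one after an arbitrarily small change of coefficients. With four sources whose laws may differ, the failure covers an open set of coefficients. The Gaussian tails of our sources cannot be made lighter, and for two forms the number of sources is optimal. As a consequence, one latent variable can stand in for any number of confounders in CICA.

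## 1 Introduction

Non-Gaussianity turns statistical independence into structural information. Linear forms in Gaussian sources are independent whenever they are uncorrelated, whereas forms in non-Gaussian sources must involve disjoint sets of sources (Darmois, 1953; Skitovich, 1954). This contrast identifies the unmixing matrix in ICA (Comon, 1994) and the graph in linear non-Gaussian causal models (Shimizu et al., 2006).

The CICA paper (Anonymous, n.d.) extends this program to latent confounding. It seeks a matrix $\mathbf W$ that makes the coordinates of $\mathbf{WX}$ independent given a few latent variables $\mathbf L$. Its indeterminacy result assumes that each coordinate is a linear function of $\mathbf L$ plus a noise independent of $\mathbf L$. That assumption reduces the problem to ICA, but it is not part of the definition of a solution. This raises a question: *does non-Gaussianity make conditional independence structural, as it does independence?*

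For discrete sources there are classical exceptions. In a $2\times2$ table of i.i.d. Poisson counts, the first row sum and first column sum are independent given the total. One might expect smooth densities or generic coefficients to remove such exceptions. We show that neither does. Concretely, our sources are discrete Gaussians blurred by Gaussian noise. Conditioning changes the inner product on the underlying integer lattice, and the lattice can then split orthogonally in directions unrelated to the sources.

**Contributions:** (1) We prove that non-Gaussian conditional independences are dense among Gaussian ones, and contain an open dense subset in the case of four sources. (2) We show that the tail behavior and, for two forms, the number of sources are sharp. (3) We determine the minimal CICA order with linear latent variables for light-tailed sources, and show that it can collapse to one at Gaussian tails.

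## 2 Background

### 2.1 Problem Setup

The sources $\mathbf E=(E_1,\dots,E_n)^\top$ are independent and have Lebesgue densities. We consider

$$\mathbf Z=\mathbf A\mathbf E\in\mathbb R^m,\qquad \mathbf L=\mathbf C\mathbf E\in\mathbb R^p .$$

We call $(\mathbf A,\mathbf C)$ a *CI pair for* $\mathbf E$ if its $m+p$ rows are linearly independent and $Z_1,\dots,Z_m$ are mutually independent given $\mathbf L$. This property is preserved by three *row operations*: rescaling a row of $\mathbf A$, adding a combination of rows of $\mathbf C$ to it, and changing the basis of the row space $\mathcal L$ of $\mathbf C$.

**Notations.** We identify the form $a\cdot\mathbf E$ with the vector $a$. We write $a|_I$ for $a$ with its entries outside $I$ set to zero, and $a\circ b$ for the entrywise product. A source is *regular* if its density $f$ is positive, real analytic and strongly log-concave, meaning $\sup(\log f)''<0$. It is *light* if $\mathbb E\,e^{cE_i^2}<\infty$ for every $c$.

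### 2.2 Preliminaries

**Lemma 1** (Darmois, 1953; Skitovich, 1954). *If $a\cdot\mathbf E\perp\!\!\!\perp b\cdot\mathbf E$, then $E_i$ is Gaussian whenever $a_ib_i\ne0$.*

A single real number can encode a whole random vector, so the order of a CICA solution is informative only when the latent variables are restricted. We keep them inside the linear model.

**Definition 1** (Linear CICA order, adapted from the CICA paper). *Let $\mathbf X$ be a linear mixture of sources. Then $p_{\rm lin}(\mathbf X)$ is the least $p$ such that, for some invertible $\mathbf W$, the coordinates of $\mathbf{WX}$ are mutually independent given $p$ linear forms. These forms may involve the sources of $\mathbf X$ and finitely many further independent sources with densities.*

## 3 Method

We first formulate the natural conditional version of Lemma 1 and give a small counterexample (§3.1). We then develop the construction (§3.2), state the main results (§3.3), and discuss their sharpness (§3.4). Finally, we return to CICA (§3.5). Proofs are in Appendix A.

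### 3.1 Motivation: from shared sources to shared blocks

Conditioning ties some sources together, so groups of sources should take the place of single sources.

**Definition 2** (Blocks). *A set $I\subseteq[n]$ splits $\mathcal L$ if $\ell|_I\in\mathcal L$ for all $\ell\in\mathcal L$. The minimal nonempty splitting sets are the blocks of $\mathcal L$. A form $a$ uses a block $I$ if $a|_I\notin\mathcal L$.*

Splitting sets are closed under complement and intersection, so the blocks partition $[n]$.

**Lemma 2.** *If no block is used by two of $Z_1,\dots,Z_m$, then these forms are mutually independent given $\mathbf L$, whatever the laws of the sources.*

We call this condition the *block criterion*. For $p=0$ the blocks are singletons, and Lemma 1 says that the criterion is necessary for non-Gaussian sources. A conditional Darmois–Skitovich theorem would say the same for $p\ge1$. In particular, if $n>p\geq1$ and all maximal minors of $\mathbf C$ are nonzero, there is only one block, and such a theorem would forbid every CI pair with $m\ge2$.

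**Example 1.** Let $E_i=N_i+G_i$ for $i\le4$, with all summands independent, $\Pr(N_i=k)\propto e^{-k^2/2}$ on $\mathbb Z$, and $G_i\sim\mathcal N(0,1/20)$. Although there is only one block,

$$E_1-E_2\ \perp\!\!\!\perp\ E_3-E_4\ \big|\ E_1+E_2+3E_3+3E_4 .$$

Indeed, the Gaussian parts of the three forms are independent. Put $h=(1,1,3,3)$. Given $h\cdot\mathbf E=\ell$, the probability of $\mathbf N=k$ is proportional to $\exp(-\frac12|k|^2-\frac12(h\cdot k)^2+\ell\,h\cdot k)$. Set

$$u=k_1-k_2,\qquad v=k_3-k_4,\qquad t=k_3+k_4,\qquad r=k_1+k_2+2t.$$

These integers are constrained only by $u\equiv r$ and $v\equiv t\pmod 2$, and

$$|k|^2+(h\cdot k)^2=\tfrac12(u^2+3r^2)+\tfrac12(v^2+7t^2),\qquad h\cdot k=r+t .$$

Hence $(u,r)$ and $(v,t)$ are independent for every $\ell$.

### 3.2 Lattice Sources

**Definition 3** (Lattice sources). *Let $\mathbf Q,\mathbf S$ be positive diagonal matrices and $\kappa>0$. The associated lattice sources are $\mathbf E=\mathbf N+\mathbf G$, where $\Pr(\mathbf N=k)\propto e^{-\kappa k^\top\mathbf Qk/2}$ on $\mathbb Z^n$, and $\mathbf G\sim\mathcal N(0,\mathbf S/\kappa)$ is independent of $\mathbf N$.*

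**Lemma 3.** *Lattice sources are independent and non-Gaussian. Each density is a Gaussian density times a positive periodic function. For sufficiently small $\kappa$, the sources are regular.*

**Lemma 4.** *Let $\mathbf C$ have full row rank. Suppose that $\mathbf{CS}x_j=0$ for $j\le m$ and $x_i^\top\mathbf Sx_j=0$ for $i\ne j$. Suppose also that $\mathbb Z^n=\Lambda_1\oplus\dots\oplus\Lambda_m$, where $x_i\cdot\Lambda_j=0$ for $i\ne j$ and the summands are orthogonal with respect to*

$$\mathbf\Omega=\mathbf Q+\mathbf C^\top(\mathbf{CSC}^\top)^{-1}\mathbf C .$$

*Then, for every $\kappa>0$, the forms $x_j\cdot\mathbf E$ are mutually independent given $\mathbf{CE}$.*

Since $\kappa$ is arbitrary, the conclusion also covers densities made of well-separated bumps. It remains to find many such splittings. Call a list of integer vectors *primitive* if it is linearly independent modulo every prime.

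**Definition 4** (Admissible list). *A primitive list $x_1,y_1,\dots,x_r,y_r\in\mathbb Z^n$ is admissible if*

$$x_j\cdot y_j=1,\qquad x_i\cdot x_j=x_i\cdot y_j=0,\qquad y_i\cdot y_j=-1\qquad(i\ne j),$$

*and the integers $D_j=|x_j|^2(|y_j|^2+1)-1$ are pairwise coprime.*

**Lemma 5.** *For every admissible list there is $h\in\mathbb Z^n$, with $h\cdot x_j=0$ and $h\cdot y_j=1$ for all $j$, such that*

$$\mathbb Z^n=\Lambda_1\oplus\dots\oplus\Lambda_r\oplus\Lambda_*$$

*is orthogonal with respect to $\mathbf I+hh^\top$. Here $\Lambda_j=\mathbb Zx_j+\mathbb Zy_j$, and $\Lambda_*$ consists of the integer vectors orthogonal to all $x_j$ and all $y_j+h$. The conclusion persists after adding $D_1\cdots D_r\,u$ to $h$, for any integer vector $u$ orthogonal to the list.*

**Lemma 6.** *Let $n\ge2r+2$, and let $u_1,\tau_1,\dots,u_r,\tau_r,c\in\mathbb R^n$ be orthonormal. There are an admissible list and a vector $h$ as in Lemma 5 such that the directions of $x_j,y_j,h$ are arbitrarily close to $u_j,\tau_j,c$. Once the list is fixed, $|h|$ can be taken arbitrarily large.*

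### 3.3 Non-Gaussian Imitation of Gaussian Conditional Independence

**Theorem 1.** *Let $m\ge2$, $p\ge1$ and $n\ge2m+p-1$. Every neighborhood of a CI pair for $\mathcal N(0,\mathbf I_n)$ contains a CI pair for some i.i.d., regular, non-Gaussian sources.*

Nonvanishing of minors is an open condition, so Theorem 1 gives CI pairs with a single block. Without conditioning, the corresponding statement is false by Lemma 1.

A dense set may have measure zero, so one could still hope for a theorem valid for generic coefficients. The next result rules this out.

**Theorem 2.** *Let $(m,p,n)=(2,1,4)$. Let $\mathcal G\subset\mathbb R^{3\times4}$ consist of the CI pairs for some independent Gaussian sources, and let $\mathcal H$ consist of the CI pairs for some independent, regular, non-Gaussian sources. Then $\mathcal G\cap\mathcal H$ contains a nonempty open subset of $\mathbb R^{3\times4}$ that is dense in $\mathcal G$.*

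In a causal model, a latent variable has a noise of its own. With this freedom, $m+1$ sources in $\mathbf Z$ suffice.

**Theorem 3.** *Let $n\ge m+1$. For a dense set of $m\times n$ matrices $\mathbf A$ with orthonormal rows, the coordinates of $\mathbf{AE}$ are mutually independent given one variable $L=c\cdot\mathbf E+\eta$. Here $E_1,\dots,E_n,\eta$ are suitable independent, regular, non-Gaussian sources, and the $E_i$ are identically distributed.*

### 3.4 When the Block Criterion Is Necessary

**Theorem 4.** *Let $U,V$ be forms with $U\perp\!\!\!\perp V\mid\mathbf L$.*

*(i) Let $I$ be a set of light sources containing all those in $U$ and $V$, and put $\mathcal L_I=\{\ell\in\mathcal L:\ell=\ell|_I\}$. Then $U,V$ use no common block of $\mathcal L_I$. In particular, the block criterion is necessary and sufficient when all sources are light.*

*(ii) Suppose that $n=p+2$, that $\mathbf E\mapsto(U,V,\mathbf L)$ is invertible, and that the sources are non-Gaussian with positive $C^2$ densities. Then $U,V$ use no common block of $\mathcal L$.*

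By (i) and Lemma 3, the criterion holds for tails lighter than every Gaussian and fails at Gaussian tails. By (ii), the bound $n\ge p+3$ in Theorem 1 is optimal for $m=2$.

### 3.5 Connection with CICA

Consider $m\ge2$ observed variables with $d\ge1$ independent confounders $\mathbf F$:

$$\mathbf X=\mathbf{BX}+\mathbf{MF}+\mathbf E_{\mathbf X},\qquad \mathbf A_{\mathbf M}=(\mathbf I-\mathbf B)^{-1}[\mathbf I,\mathbf M].$$

Call $\mathbf M$ *general* if every $m$ columns of $\mathbf A_{\mathbf M}$ are linearly independent.

**Corollary 1.** *Fix any acyclic $\mathbf B$.*

*(i) If $\mathbf M$ is general and the sources of $\mathbf X$ are light, then $p_{\rm lin}(\mathbf X)=\min(d,m-1)$.*

*(ii) For a dense set of general $\mathbf M$, there are i.i.d., regular, non-Gaussian sources with $p_{\rm lin}(\mathbf X)=1$.*

*(iii) Let $p\ge1$ and $d\ge m+p-1$. Suppose that $\mathbf W\mathbf A_{\mathbf M}\mathbf A_{\mathbf M}^\top\mathbf W^\top$ is a positive diagonal matrix plus a positive semidefinite matrix of rank at most $p$. After an arbitrarily small change of $(\mathbf M,\mathbf W)$, there are i.i.d., regular, non-Gaussian sources for which the coordinates of $\mathbf{WX}$ are mutually independent given $p$ linear forms.*

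**Remark 1.** Part (iii) applies to every whitening matrix, so these solutions need not reflect $\mathbf B$. They do not contradict the indeterminacy lemma of the CICA paper, which is stated under its additive Assumption 1. They show that additivity does not follow from linearity, non-Gaussianity and conditional independence.

## 4 Conclusion

The Darmois–Skitovich theorem does not survive conditioning on even one linear form. Smoothness, log-concavity and generic coefficients do not restore it, while tails lighter than Gaussian do. Our source laws are special and depend on the coefficients, and we do not classify all exceptional laws. We also leave open whether Theorem 2 extends beyond four sources, and whether the source count in Theorem 1 is optimal for $m\ge3$.

## A Proofs

### A.1 Preliminaries

By the Smith normal form, a primitive list $P$ extends to a basis of $\mathbb Z^n$, and $k\mapsto(v\cdot k)_{v\in P}$ maps $\mathbb Z^n$ onto $\mathbb Z^{|P|}$. Let $K(P)$ be the kernel of this map. For a prime $q$, let $\bar P$ be the span of $P$ modulo $q$. Then $K(P)$ reduces onto $\bar P^\perp$, and

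$$\dim(\bar P\cap\bar P^\perp)=\text{the corank modulo }q\text{ of the Gram matrix of }P. \tag{1}$$

**Lemma 7.** *Let $P$ be primitive, let $K=K(P)$ have rank at least two, and let $\mathcal C\subseteq\mathbb Z^n$ be a coset of $K$. Suppose that, for each prime $q$, some element of $\mathcal C$ reduces outside $\bar P$. Prescribe such an element $z_q$ for finitely many primes. Then there is $y\in\mathcal C$ such that $(P,y)$ is primitive, $y\equiv z_q\pmod q$ at the prescribed primes, and the direction of $y$ is arbitrarily close to any given unit vector in $\operatorname{span}K$.*

*Proof.* The lattice $K$ embeds in $\mathbb Z^n/\langle P\rangle\cong\mathbb Z^s$ with some finite index $\Delta$. The list $(P,y)$ is primitive exactly when the image of $y$ in $\mathbb Z^s$ is nonzero modulo every prime.

Enlarge the prescribed set to include the primes dividing $\Delta$, and let $R$ be its product. By the Chinese remainder theorem, some $z\in\mathcal C$ has all the prescribed residues. Choose $u\in K$, indivisible in $K$, with direction close to the target. In a suitable basis of $\mathbb Z^s$ its image is $(g,0,\dots,0)$. We have $g\mid\Delta$, because $(\Delta,0,\dots,0)$ lies in the image of $K$. Since $s\ge2$, after adding an element of $RK$ to $z$ we may assume that its image has a nonzero coordinate $b$ other than the first.

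Put $y=z+tRu$. Its image is nonzero modulo every prime that divides $R$ or does not divide $b$. Modulo each of the finitely many other primes, $Rg$ is invertible. So there are arbitrarily large $t$ for which the first coordinate is nonzero modulo all of them. As $t\to\infty$, the direction of $y$ tends to that of $u$. □

### A.2 Proof of Lemma 2

The space $\mathcal L$ is the direct sum of its restrictions to the blocks. Conditioning on $\mathbf L$ therefore conditions separately on a function of each block, and the blocks remain independent. Each $Z_j$ is a function of $\mathbf L$ and of the blocks it uses. □

### A.3 Proof of Lemma 3

Independence holds because $\mathbf Q,\mathbf S$ are diagonal. Let $Q,S$ be their entries for one source, and put $\rho=1/(1+QS)$. Then

$$Qk^2+\frac{(t-k)^2}{S}=\frac{(k-\rho t)^2}{\rho S}+Q\rho t^2 .$$

Poisson summation gives

$$f(t)\propto e^{-\kappa Q\rho t^2/2}\Big(1+2\sum_{l\ge1}e^{-2\pi^2\rho Sl^2/\kappa}\cos(2\pi l\rho t)\Big).$$

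The periodic factor is analytic and nonconstant. It is positive because $f$ is a Gaussian mixture. As $\kappa\to0$, we have $(\log f)''=-\kappa Q\rho+O(e^{-2\pi^2\rho S/\kappa})$ uniformly in $t$, which proves strong log-concavity. □

### A.4 Proof of Lemma 4

The variables $x_1\cdot\mathbf G,\dots,x_m\cdot\mathbf G,\mathbf{CG},\mathbf N$ are mutually independent. Thus the $x_j\cdot\mathbf G$ are independent of each other and of $(\mathbf N,\mathbf{CE})$. By Bayes' rule,

$$\Pr(\mathbf N=k\mid\mathbf{CE}=\ell)\propto\exp\Big(-\tfrac\kappa2k^\top\mathbf\Omega k+\kappa\,\ell^\top(\mathbf{CSC}^\top)^{-1}\mathbf Ck\Big).$$

Write $k=k_1+\dots+k_m$, with each $k_j$ ranging freely over $\Lambda_j$. By orthogonality, the right side factors over $j$. So the components of $\mathbf N$ are conditionally independent, and $x_j\cdot\mathbf N$ depends only on the $j$th. □

### A.5 Proof of Lemma 5

Put $\alpha_j=|x_j|^2$, $\beta_j=|y_j|^2+1$ and $D=\prod_jD_j$, so that $D_j=\alpha_j\beta_j-1\geq1$. By the Chinese remainder theorem, choose $h$ with

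$$h\equiv\beta_jx_j-y_j\pmod{D_j}\qquad(j\le r). \tag{2}$$

The vector $\beta_jx_j-y_j$ has inner product $1$ with every $y_i$, and inner product $0$ or $D_j$ with every $x_i$. Hence $h\cdot x_i\equiv0$ and $h\cdot y_i\equiv1\pmod D$. By primitivity, adding an element of $D\mathbb Z^n$ turns these congruences into equalities. Adding $Du$ as in the statement preserves both the equalities and (2).

For $\mathbf\Omega=\mathbf I+hh^\top$ we now have $\mathbf\Omega x_j=x_j$ and $\mathbf\Omega y_j=y_j+h$. The $\Lambda_j$ are therefore mutually $\mathbf\Omega$-orthogonal, with Gram matrices

$$\Gamma_j=\begin{pmatrix}\alpha_j&1\\1&\beta_j\end{pmatrix}.$$

For $k\in\mathbb Z^n$, let $s=x_j\cdot k$ and $t=(y_j+h)\cdot k$. The $\mathbf\Omega$-orthogonal projection of $k$ onto $\operatorname{span}\Lambda_j$ is

$$\frac{\beta_js-t}{D_j}\,x_j+\frac{\alpha_jt-s}{D_j}\,y_j .$$

By (2), $t\equiv\beta_js\pmod{D_j}$, so both coefficients are integers. Subtracting all $r$ projections from $k$ leaves an element of $\Lambda_*$. □

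### A.6 Proof of Lemma 6

We choose $x_1,y_1,x_2,\dots$ in turn by Lemma 7. If the earlier directions are close to their targets, the next target is close to their orthogonal complement. It therefore suffices to check the conditions at each prime.

Let $P=(x_i,y_i)_{i<j}$ be admissible. Its ordinary Gram matrix is $\operatorname{diag}(\Gamma_i)-\mathbf s\mathbf s^\top$, where $\mathbf s$ indicates the positions of the $y_i$. The determinant is

$$\prod_{i<j}D_i-\sum_{i<j}\alpha_i\prod_{l<j,\ l\ne i}D_l .$$

If $q$ divides some $D_i$, this is nonzero modulo $q$, since $q$ divides neither $\alpha_i$ nor any other $D_l$. For every other prime, the matrix is a rank-one perturbation of an invertible one and has corank at most one.

*Choice of $x_j$.* The lattice $K(P)$ has rank at least four, so (1) gives $\bar P^\perp\not\subseteq\bar P$ for every $q$. For $q\mid D_1\cdots D_{j-1}$, prescribe a nonzero $z_q\in\bar P^\perp$ with $z_q\cdot z_q=0$. It exists because a quadratic form in at least three variables over a finite field has a nontrivial zero (Chevalley–Warning). It lies outside $\bar P$ by (1). Lemma 7 gives $x_j\in K(P)$ with $|x_j|^2$ divisible by each such prime. Whatever $y_j$ is, $D_j$ will be $-1$ modulo these primes, and hence coprime to the earlier $D_i$.

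*Choice of $y_j$.* Let $P'=(P,x_j)$. By primitivity, the integer vectors having the required inner products with $P'$ form a coset of $K(P')$. This lattice has rank at least three, while the Gram matrix of $P'$ has corank at most two modulo every prime. By (1), the coset does not reduce into $\bar P'$. Lemma 7 gives $y_j$.

Finally, take $h$ from Lemma 5. Add a large multiple of $Du$, where $u$ is an integer vector orthogonal to the list with direction close to $c$. □

### A.7 Proof of Theorem 1

By row operations, we may assume that the rows of $\mathbf A$ and $\mathbf C$ form an orthonormal system $u_1,\dots,u_m,c_1,\dots,c_p$. Since $n\ge2m+p-1$, it can be extended by $\tau_1,\dots,\tau_{m-1}$.

Apply Lemma 6 with $r=m-1$ and $c=c_1$ to obtain $x_j,y_j$ for $j<m$, and $h$. Orthonormalize $u_m,c_2,\dots,c_p$ against all these vectors and each other. This gives nearby unit vectors $x_m,h_2,\dots,h_p$.

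Let $\mathbf C'$ have rows $h,h_2,\dots,h_p$, and take $\mathbf Q=\mathbf I$ and $\mathbf S=\mathbf I/|h|^2$. The lattice sources are i.i.d., and

$$\mathbf\Omega=\mathbf I+hh^\top+|h|^2\sum_{l\ge2}h_lh_l^\top .$$

The last sum annihilates $\Lambda_1,\dots,\Lambda_{m-1}$. The splitting of Lemma 5, with $\Lambda_m=\Lambda_*$, is thus $\mathbf\Omega$-orthogonal. It satisfies $x_i\cdot\Lambda_j=0$ for $i\ne j$. Lemmas 3 and 4 give a CI pair for regular non-Gaussian sources. Normalize its rows and undo the row operations. □

### A.8 Proof of Theorem 2

Both $\mathcal G$ and $\mathcal H$ are invariant under row operations and column rescaling. It suffices to approximate every orthonormal triple $(u_1,u_2,c)$ by interior points of $\mathcal G\cap\mathcal H$.

Complete the triple to an orthonormal basis by $\tau$. We may assume that $u_2$ has no zero entry and that

$$u_1\circ u_2,\quad u_1\circ w,\quad u_2\circ w\quad\text{are linearly independent for }w=c\text{ and for }w=\tau. \tag{3}$$

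Indeed, these are polynomial nonvanishing conditions. They hold at a normalized Hadamard matrix of either orientation, and so on a dense subset of $O(4)$.

Apply Lemma 6 with $r=1$ to get $x_1,y,h$, with $|h|$ much larger than $|y|$. Put $\Lambda_2=\Lambda_*$. Let $x_2$ be the unit vector near $u_2$ orthogonal to $x_1,y,h$. Let $y'$ be the unit vector near $\tau$ orthogonal to $x_1,x_2,y+h$. Then $x_2,y'$ span the same plane as $\Lambda_2$. Also $h\cdot y'\ne0$, since otherwise $y'$ would be orthogonal to the basis $x_1,x_2,y,h$.

*Step 1: stability.* We claim that $\mathcal G\cap\mathcal H$ contains every triple $(\tilde x_1,\tilde x_2,\tilde h)$ near $(x_1,x_2,h)$ with $\tilde x_1\in\Lambda_2^\perp$ and $\tilde x_2\in\Lambda_1^\perp$. Here $\perp$ refers to the ordinary inner product.

Pairwise $\mathbf S$-orthogonality of the triple imposes three homogeneous linear equations on the diagonal of $\mathbf S$. At the base point they have rank three, by (3), and admit $\mathbf S=\mathbf I$. Nearby they therefore have a positive solution. In particular, the triple lies in $\mathcal G$.

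Orthogonality of $\Lambda_1$ and $\Lambda_2$ for $\mathbf Q+t\tilde h\tilde h^\top$ imposes four homogeneous linear equations on $(\mathbf Q,t)$. At the base point, $(\mathbf I,1)$ is a solution. There the equations for the pairs $(x_1,x_2)$, $(x_1,y')$ and $(y,x_2)$ do not involve $t$, and they are independent by (3). The equation for $(y,y')$ does involve $t$. The rank is thus four, and a positive solution persists nearby. Rescale $\mathbf S$ so that $\tilde h^\top\mathbf S\tilde h=1/t$. Lemmas 3 and 4 prove the claim.

*Step 2: openness.* Define

$$\Phi(\tilde x_1,\tilde x_2,\tilde h,\mu_1,\mu_2,\delta)=\big((\tilde x_1+\mu_1\tilde h)\circ\delta,\ (\tilde x_2+\mu_2\tilde h)\circ\delta,\ \tilde h\circ\delta\big),$$

for triples as in Step 1, real $\mu_1,\mu_2$, and positive $\delta\in\mathbb R^4$. Its image lies in $\mathcal G\cap\mathcal H$.

Put $x_1^\varepsilon=x_1+\varepsilon(y+h)\in\Lambda_2^\perp$, with $\varepsilon\ne0$ small. Differentiate $\Phi$ at $(x_1^\varepsilon,x_2,h,0,0,\mathbf 1)$. Variations of the first five arguments span

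$$(\Lambda_2^\perp+\mathbb Rh)\times(\Lambda_1^\perp+\mathbb Rh)\times\mathbb R^4=x_2^\perp\times x_1^\perp\times\mathbb R^4 .$$

Modulo this subspace, a variation $\dot\delta$ contributes

$$\big(\dot\delta\cdot(x_1^\varepsilon\circ x_2),\ \dot\delta\cdot(x_1\circ x_2)\big).$$

This map is onto $\mathbb R^2$, because $x_1^\varepsilon,x_1$ are independent and $x_2$ has no zero entry. Hence $\Phi$ is a submersion at this point, and $(x_1^\varepsilon,x_2,h)$ is interior to $\mathcal G\cap\mathcal H$. After normalization, such triples approach $(u_1,u_2,c)$. □

### A.9 Proof of Theorem 3

We first approximate the directions of any $m$ orthonormal rows by a primitive orthogonal list $x_1,\dots,x_m\in\mathbb Z^n$. We maintain pairwise coprime squared norms and $x_j\equiv e_j\pmod2$.

At step $j$, with $P=(x_i)_{i<j}$, the lattice $K(P)$ has rank at least two. The Gram matrix of $P$ has corank at most one modulo every prime. By (1), $\bar P^\perp\not\subseteq\bar P$, so the dot product is not identically zero on $\bar P^\perp$. For each odd prime dividing an earlier squared norm, prescribe a vector of $\bar P^\perp$ with nonzero squared norm. Such a vector lies outside $\bar P$. For $q=2$, prescribe $e_j$. Lemma 7 supplies $x_j$.

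By primitivity, choose $y_j\in\mathbb Z^n$ with $x_i\cdot y_j=\delta_{ij}$. Now append coordinates as follows, with all unspecified entries equal to zero.

1. For each $i<j$, append a coordinate where $y_i$ equals $1$ and $y_j$ takes the value that makes $y_i\cdot y_j=-1$.
2. For $j=1,\dots,m$ in turn, append one or more coordinates where $y_j$ equals $1$, until $D_1\cdots D_{j-1}$ divides $|y_j|^2+1$.
3. Append a last coordinate where every vector vanishes.

Step 2 makes the $D_j$ pairwise coprime. It also gives each $y_j$ a coordinate of its own, so the list is primitive and hence admissible.

Take $h$ from Lemma 5 with nonzero last entry, and merge $\Lambda_*$ into $\Lambda_m$. Apply Lemmas 3 and 4 with $\mathbf C=h^\top$, $\mathbf Q=\mathbf I$ and $\mathbf S=\mathbf I/|h|^2$. The forms $x_j$ involve only the original $n$ sources. Let $\eta$ be the contribution of the appended sources to the conditioning form. Its density is a Gaussian convolution, so it is positive and analytic. Independent sums preserve strong log-concavity (Saumard & Wellner, 2014). Finally, $\eta$ is non-Gaussian by Cramér's theorem that independent summands of a Gaussian variable are Gaussian. □

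### A.10 Proof of Theorem 4

*(i)* Suppose that $U,V$ use a common block of $\mathcal L_I$. In particular, neither lies in $\mathcal L$. We first find a form

$$Y=aU+bV+\ell\cdot\mathbf E,\qquad ab\ne0,\quad\ell\in\mathcal L_I,$$

whose support $J$ is such that $U$ is not a linear function of $(\mathbf L,\mathbf E_J)$. If $U,V$ are linearly dependent modulo $\mathcal L_I$, take $Y=0$.

Otherwise, let $\mathbf T$ have as rows $U$, $V$ and a basis of $\mathcal L_I$. Consider the vector matroid formed by the columns of $\mathbf T$ and the first two unit vectors $e_1,e_2$.

Suppose that $e_1,e_2$ lie in different connected components. Then the ambient space is a direct sum $H_1\oplus H_2$, with $e_j\in H_j$ and each column in one summand. This partitions the columns into $I_1,I_2$. The space $\mathcal L_I$ consists of the forms $\omega^\top\mathbf T$ with $\omega$ annihilating $e_1,e_2$. Composing functionals with the projections onto $H_1,H_2$ shows that $I_1$ splits $\mathcal L_I$, and that $U|_{I_2},V|_{I_1}\in\mathcal L_I$. This contradicts the common block.

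Two elements of one connected component lie in a common cocircuit (Oxley, 2011, Chapter 4). So some columns of $\mathbf T$ span a hyperplane containing neither $e_1$ nor $e_2$. Let $\omega$ be its normal, and put $Y=\omega^\top\mathbf{TE}$. Every vector in the row space of $\mathbf T$ supported on $J$ is a multiple of $Y$. If $U-\ell'$ were supported on $J$ for some $\ell'\in\mathcal L$, then $\ell'\in\mathcal L_I$, so $U-\ell'$ would be such a multiple. That is impossible because $b\ne0$. Thus $Y$ is as required.

Now let $\psi(\theta)=\log\mathbb E\,e^{\theta Y}$. The sources in $J$ are light, so the inequality $|\theta x|\le cx^2+\theta^2/(4c)$, with $c$ arbitrarily large, gives $\psi(\theta)=o(\theta^2)$.

Tilt the joint law by $e^{\theta Y}$. The sources remain independent, and those outside $J$ keep their laws. The tilt is a product of functions of $U$, $V$ and $\mathbf L$, so $U\perp\!\!\!\perp V\mid\mathbf L$ persists. Hence

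$$\psi''(\theta)=\operatorname{Var}_\theta Y\ \ge\ \mathbb E_\theta\operatorname{Var}_\theta(Y\mid\mathbf L)\ \ge\ a^2\,\mathbb E_\theta\operatorname{Var}_\theta(U\mid\mathbf L)\ \ge\ a^2\,\mathbb E_\theta\operatorname{Var}_\theta(U\mid\mathbf L,\mathbf E_J).$$

The last expectation equals $\mathbb E\operatorname{Var}(U'\mid\mathbf L')$, where primes denote deletion of the sources in $J$. It does not depend on $\theta$. It is positive, because $U'$ and a basis of the forms $\mathbf L'$ are linearly independent and so have a joint density. This contradicts $\psi(\theta)=o(\theta^2)$.

*(ii)* Write $(U,V,\mathbf L)=\mathbf{TE}$, $x=\mathbf T^{-1}e_1$ and $x'=\mathbf T^{-1}e_2$. The mixed $(u,v)$ derivative of the joint log-density vanishes, so

$$\sum_i x_ix_i'\,(\log f_i)''(t_i)=0\qquad\text{for all }t\in\mathbb R^n .$$

If $x_ix_i'\ne0$, then $(\log f_i)''$ is constant and $E_i$ is Gaussian. So $x,x'$ have disjoint supports. The support $J$ of $x$ then splits $\mathcal L=\{x,x'\}^\perp$, and both $U|_{J^c}$ and $V|_J$ lie in $\mathcal L$. No block is shared. □

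### A.11 Proof of Corollary 1

*(i)* The coordinates of $(\mathbf I-\mathbf B)\mathbf X$ are independent given $\mathbf F$. They are also independent given the last $m-1$ coordinates of $\mathbf{MF}$. This proves the upper bound.

Consider a solution with $p\le m-2$. Apply Theorem 4(i) to each pair of coordinates, with $I$ the set of sources of $\mathbf X$. Group the blocks into sets $I_1,\dots,I_m$ partitioning $I$, so that $Z_j$ uses only blocks in $I_j$. Let $p_j$ be the dimension of the restriction of $\mathcal L_I$ to $I_j$. Then $\sum_jp_j\le p$.

On the columns $I_j$, every row of $\mathbf{WA_M}$ except the $j$th belongs to that restriction. These columns therefore have rank at most $p_j+1<m$. Since $\mathbf M$ is general, $|I_j|\le p_j+1$. Summing gives $d\le p$.

*(ii)* Start from any general $\mathbf M$, and choose $\mathbf W$ so that $\mathbf{WA_M}$ has orthonormal rows. Take a nearby matrix $[\mathbf A_1,\mathbf A_2]$ from Theorem 3, with $\mathbf A_1$ square, and set

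$$\mathbf M'=\mathbf A_1^{-1}\mathbf A_2,\qquad \mathbf W'=\mathbf A_1(\mathbf I-\mathbf B). \tag{4}$$

Then $\mathbf W'\mathbf A_{\mathbf M'}=[\mathbf A_1,\mathbf A_2]$, and $\mathbf M'$ is general and close to $\mathbf M$. Hence $p_{\rm lin}\le1$. By Lemma 1, order zero would place $m+d$ pairwise nonparallel columns on $m$ coordinate axes, which is impossible.

*(iii)* Write the given matrix as $\mathbf D+\mathbf R\mathbf R^\top$, with $\mathbf R\in\mathbb R^{m\times p}$. Matrices of the same size with equal row Gram matrices differ by an orthogonal factor. So $\mathbf{WA_M}=[\mathbf D^{1/2},\mathbf R,\mathbf 0]\,\mathbf O$ for some orthogonal $\mathbf O$. Together with $\mathbf C=[\mathbf 0,\mathbf I_p,\mathbf 0]\,\mathbf O$, this is a CI pair for standard Gaussian sources. Apply Theorem 1 and then (4). □

## B Related Work

- **(i) Characterization theorems.** Kagan et al. (1973) and Forré (2026) give accounts of the unconditional theory. Heyde's theorem, treated in the former, concerns conditional symmetry of one form given another. Darmois–Skitovich statements are known to fail on groups such as the circle (see Feldman, 2019). We know of no published counterexample to the block criterion in which all sources are non-Gaussian and have densities on the real line.

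- **(ii) Discrete Gaussians and lattices.** The closest earlier tool is due to Agostini & Améndola (2019, Propositions 3.5 and 3.9). They show that discrete Gaussians are preserved by unimodular maps and factor when their parameter matrix is block diagonal. Lemma 4 applies this principle to a posterior law. Lemma 5 is in the spirit of lattice gluing (Conway & Sloane, 1999). The new step is to produce these splittings by conditioning, in prescribed directions and stably under perturbation.

- **(iii) Linear non-Gaussian causal models.** Dai et al. (2026) characterize when latent-variable graphs have the same observed distributions. Theorem 11 of arXiv:2612.35099 equates independence of two variables, given the parents of one, with a zero of the mixing matrix. Our results concern arbitrary linear conditioning variables. The mixed-derivative argument in Theorem 4(ii) is standard (Lin, 1997) and is included to establish sharpness.
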